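# Satisfied-defect, unsatisfied-cooperate on networks: Sharp limits to the effect of population structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration dynamics is known to be insensitive to population structure under weak selection, but little has been proved beyond that limit. We study the satisfied-defect, unsatisfied-cooperate (SDUC) rule in the donation game on finite, undirected, weighted networks. Payoffs are averaged over neighbors, switching follows Fermi functions, and individuals are counted in proportion to their degrees. For a common aspiration level, we prove that on every such network and at every selection intensity, cooperators earn less and defectors earn more, on average in the stationary state, than at the equilibrium $x^*$ of the infinite well-mixed population. Hence cooperators never assort, and their mean abundance lies between $x^*/(1+x^*)$ and $1/(2-x^*)$. It differs from $x^*$ by less than the modulus of the least eigenvalue of the normalized weight matrix. Conversely, in the strong-selection limit, suitable weighted networks approach every pair of mean payoffs that these inequalities allow, provided that $x^*$ does not tend to $0$, $1/2$ or $1$. We also obtain strong-selection bounds for personal aspiration levels, and an asymptotic counterpart for the conventional aspiration rule on networks of large degree.

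## I. Introduction

How population structure changes the fate of cooperation is a central question of evolutionary game theory. Under imitation-led updates, a network can help cooperators by placing them next to one another [1,2]. Several behavioral experiments, however, found little effect of the network and little use of the payoffs of others [3,4]. This has drawn attention to aspiration-led updates, in which an individual compares its own payoff with a fixed level.

The conventional rule of this kind is "satisfied-stay, unsatisfied-shift" (SSUS). Under weak selection, its condition for one strategy to be more abundant is the same on regular graphs as in a well-mixed population [5]. The same is true on all weighted networks and with personal aspiration levels [6]. Conclusions drawn under weak selection need not survive at higher intensities [7]. There, aspiration dynamics on networks has been studied mainly through approximate equations and simulations [8,9]. General mean-field theorems for networks concern bounded time intervals, with errors that grow with time [10].

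Lim and Wittek [11] searched the space of aspiration rules and singled out "satisfied-defect, unsatisfied-cooperate" (SDUC). In well-mixed populations, they found that SDUC can make cooperators the majority and that cooperation increases with its cost. They linked finite and infinite populations by weak-selection expansions, and observed numerically that the link persists under strong selection. This leaves open how much the well-mixed equilibrium says about a finite, structured population at an arbitrary intensity.

We show that the well-mixed equilibrium always separates the environments of the two strategies. On any undirected network, a cooperator meets cooperation less often, and a defector more often, than in the infinite well-mixed population. The statement has no error term, although the dynamics is in general irreversible. We then show that under strong selection, apart from degenerate parameter values, it is the only restriction on these two frequencies that is common to all weighted networks.

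Several ideas that we use have earlier sources. Our main proof certifies a linear inequality from local constraints, as in the occupancy method for Gibbs measures [12]. The inequalities have the form of a correlated equilibrium, a notion that Mailath, Samuelson and Shaked related to Nash equilibria of local interaction [13]. The least eigenvalue enters as it does in Hoffman's bound [14] and in games of strategic substitutes [15]. That a hub can alter long-run selection is known for coordination games [16].

## II. Model Definition

In the donation game, a cooperator ($C$) pays a cost $\rho\in(0,1)$ to give its partner a benefit of $1$. A defector ($D$) pays and gives nothing.

A *network* consists of $N\ge2$ individuals and weights $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$ and degrees $w_i=\sum_jw_{ij}>0$. It need not be connected. We set

$$p_{ij}=\frac{w_{ij}}{w_i},\qquad m_i=\frac{w_i}{\sum_jw_j},\tag{1}$$

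and call $m_i$ the mass of $i$. Since $m_ip_{ij}=m_jp_{ji}$, the matrix $P=(p_{ij})$ is self-adjoint for the inner product $(u,v)=\sum_im_iu_iv_i$. Its trace is zero, so its least eigenvalue is negative. We denote this eigenvalue by $-\lambda$, where $0<\lambda\le1$.

Let $s_i=1$ if $i$ cooperates and $s_i=0$ otherwise. The cooperation received by $i$ and its averaged payoff are

$$y_i=\sum_jp_{ij}s_j,\qquad \pi_i=y_i-\rho s_i.\tag{2}$$

The abundance of cooperation and the frequency of mutual cooperation are

$$X=\sum_im_is_i=\sum_im_iy_i,\qquad Y=\sum_im_is_iy_i.\tag{3}$$

Thus $X$ is the fraction of all acts that are cooperative. When the degrees are equal, it is the fraction of cooperators. The complete graph gives the finite well-mixed population of Ref. [11].

## III. Aspiration-based Strategy Update

Let $A\in\mathbb R$ be the aspiration level, $\beta>0$ the selection intensity, and $\sigma(t)=1/(1+e^{-t})$. In each step, one individual is chosen uniformly at random. A defector switches with probability $f(y_i)$ and a cooperator with probability $g(y_i)$. Under SDUC,

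$$f(y)=\sigma[\beta(A-y)],\qquad g(y)=\sigma[\beta(y-\rho-A)].\tag{4}$$

SSUS has the same $f$, but $g(y)=\sigma[\beta(A+\rho-y)]$. The rule is SDUC everywhere except in Sec. VII and Appendix D.

The Markov chain is irreducible, and $\langle\cdot\rangle$ denotes the mean over its stationary distribution. This distribution is unchanged if $f$ and $g$ are read as switching rates in continuous time, and we use that version in the proofs.

The mean cooperation received by cooperators and by defectors is

$$y_C=\frac{\langle Y\rangle}{\langle X\rangle},\qquad y_D=\frac{\langle X\rangle-\langle Y\rangle}{1-\langle X\rangle}.\tag{5}$$

Their mean payoffs are $y_C-\rho$ and $y_D$. Cooperators *assort* if $y_C>y_D$.

We call $\theta=A+\rho/2$ the *target*, since $f(\theta)=g(\theta)$. By Eq. (4), exchanging the labels $C$ and $D$ turns SDUC with target $\theta$ into SDUC with target $1-\theta$, at the same $\rho$ and $\beta$. We refer to this as the *label symmetry*.

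## IV. Infinite Populations

An infinite well-mixed population follows $\dot x=(1-x)f(x)-xg(x)$ [11]. Its equilibrium satisfies

$$x^*=F(x^*),\qquad F=\frac{f}{f+g}.\tag{6}$$

Because $F$ is strictly decreasing, there is exactly one solution $x^*\in(0,1)$. Since $F(\theta)=1/2$, we have $x^*>1/2$ if and only if $\theta>1/2$. This is the condition $A>(1-\rho)/2$ of Ref. [11].

As $\beta\to\infty$, $F(y)$ tends to $1$ for $y<\theta$ and to $0$ for $y>\theta$. Hence $x^*\to\theta$ whenever $0<\theta<1$.

## V. Finite Populations on Networks

### A. Payoffs of SDUC

**Theorem 1.** *Under SDUC, for every network, every $A$, every $\rho\in(0,1)$ and every $\beta>0$,*

$$y_C<x^*<y_D.\tag{7}$$

The derivation is in Appendix A. It combines the stationarity of $X$ and $Y$ with a straight line that separates two curves built from $1/f$ and $1/g$.

In the infinite well-mixed population, the payoffs are $x^*-\rho$ and $x^*$. Every network therefore lowers the mean payoff of cooperators and raises that of defectors. In particular, the assortment on which network reciprocity rests never occurs under SDUC.

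Equation (7) can also be read in terms of an auxiliary snowdrift game. Let the gain of $C$ over $D$ be $x^*-y$ against a partner who cooperates with probability $y$. Then Eq. (7) says that the stationary pair of strategies on an edge, sampled by weight, is a correlated equilibrium of this game.

### B. $\langle X\rangle$ of SDUC

Equation (5) gives

$$\langle X\rangle=\frac{y_D}{1+y_D-y_C},\qquad 1-\langle X\rangle=\frac{1-y_C}{1+y_D-y_C}.\tag{8}$$

The first expression increases with both $y_C$ and $y_D$. Since $0\le y_C<x^*<y_D\le1$, we obtain

$$\frac{x^*}{1+x^*}<\langle X\rangle<\frac{1}{2-x^*}\tag{9}$$

for every network and every $\beta$. For example, if $x^*=0.8$, the abundance is between $4/9$ and $5/6$ on every network.

### C. Correspondence between stochastic and deterministic dynamics

Let $z_i=s_i-\langle X\rangle$. Averaging $(z,Pz)\ge-\lambda(z,z)$ gives

$$y_D-y_C=\frac{\langle X\rangle^2-\langle Y\rangle}{\langle X\rangle(1-\langle X\rangle)}\le\lambda.\tag{10}$$

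Together with Eqs. (7) and (8), this yields

$$\frac{x^*}{1+\lambda}<\langle X\rangle<\frac{x^*+\lambda}{1+\lambda}.\tag{11}$$

Thus $|\langle X\rangle-x^*|<\lambda/(1+\lambda)$, uniformly in $A$, $\rho$ and $\beta$. The positive eigenvalues play no role, so the network may consist of nearly isolated communities.

The complete graph has $\lambda=1/(N-1)$. The mean number of cooperators in a finite well-mixed population therefore satisfies

$$(N-1)x^*<N\langle X\rangle<(N-1)x^*+1.\tag{12}$$

The agreement seen numerically in Ref. [11] thus holds to within one individual, for all population sizes and all intensities.

## VI. Strong Selection

### A. Attainable outcomes

The extreme cases come from the following *hub network*. One hub is joined to each of $n\ge2$ members with weight $a\in(0,1]$. Any two members are joined with weight $(1-a)/(n-1)$. The hub has mass $a/(1+a)$. For later use, we allow it to have its own aspiration level.

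**Lemma.** *Let the members have target $\theta\in(0,1)$ and the hub have target $\tau\ge\theta$. Suppose that $a-\theta\ge1/n$ and that either*

*(i) $\theta>1/2$, or*

*(ii) $(1-a)(2\theta n-1)\ge\theta(n-1)$.*

*Then, in the stationary distribution,*

$$\lim_{\beta\to\infty}\Pr(\text{the hub cooperates and all members defect})=1.\tag{13}$$

The derivation is in Appendix B. If $\theta<a<1/2$, condition (ii) holds for all large $n$. So for every $\theta\neq1/2$, the lemma applies with $a$ arbitrarily close to $\theta$.

**Theorem 2.** *Fix $A$ and $\rho$ with $0<\theta<1$ and $\theta\ne1/2$. For every point of $[0,\theta]\times[\theta,1]$ and every $\varepsilon>0$, there is a network on which $(y_C,y_D)$ is within $\varepsilon$ of that point for all sufficiently large $\beta$.*

*Proof.* In the coordinates $(\langle X\rangle,\langle Y\rangle)$, the rectangle becomes the convex quadrilateral

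$$\max\{0,2X-1\}\le Y\le\min\{\theta X,(1+\theta)X-\theta\}.$$

The map in Eq. (5) is continuous near this set, so it suffices to approach each of its points. Its vertices are

$$(\theta,\theta^2),\qquad\left(\tfrac12,0\right),\qquad\left(\frac{\theta}{1+\theta},0\right),\qquad\left(\frac1{2-\theta},\frac{\theta}{2-\theta}\right).$$

Large complete graphs approach the first vertex, because $y_C<x^*<y_D\le y_C+\lambda$ and $x^*\to\theta$. For a single pair, detailed balance gives $y_C=F(1)\to0$ and $y_D=F(0)\to1$, which is the second vertex. By the lemma, hub networks give the limit $(a/(1+a),0)$, which approaches the third vertex as $a\downarrow\theta$. The label symmetry turns the third vertex for the target $1-\theta$ into the fourth vertex for $\theta$.

Now take a disjoint union of these four networks. Multiplying all weights in one component by a constant changes its mass but not its dynamics. The pair $(\langle X\rangle,\langle Y\rangle)$ of the union is the mass-weighted average over the components. Hence every convex combination of the vertices can be approached. ∎

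Theorems 1 and 2 show that the set of pairs $(y_C,y_D)$ produced by all networks converges to $[0,\theta]\times[\theta,1]$ in the Hausdorff distance as $\beta\to\infty$. In particular, under the assumptions of Theorem 2,

$$\lim_{\beta\to\infty}\ \inf_{\text{networks}}\langle X\rangle=\frac{\theta}{1+\theta},\qquad\lim_{\beta\to\infty}\ \sup_{\text{networks}}\langle X\rangle=\frac1{2-\theta}.\tag{14}$$

These limits are the same for connected networks. At fixed $\beta$, joining the components by sufficiently light edges changes the stationary distribution arbitrarily little. The value $\theta=1/2$ is a true exception, since the label symmetry then forces $\langle X\rangle=1/2$ on every network.

### B. Conditions for abundant cooperation

Lim and Wittek obtained two thresholds: $\theta>1/2$ for a cooperative majority, and $\theta>1$ for almost full cooperation at large $\beta$. They behave very differently on networks.

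The second threshold is sufficient on every network. In the stationary state, the flows between the two strategies are equal. Since $f\ge f(1)$ and $g\le g(1)$, this gives $\langle X\rangle\ge F(1)$, which tends to $1$ when $\theta>1$.

The first threshold is not sufficient. For every $\theta\in(1/2,1)$, Eq. (14) gives networks on which cooperation is in the minority. The abundance guaranteed under strong selection therefore jumps from $1/2$ to $1$ as $A$ crosses $1-\rho/2$.

The effect of the cost can also be reversed. Take the hub network with $n=8$ and $a=3/4$, and let $A=0.35$ and $\beta\to\infty$. The lemma and the label symmetry give the following limits.

| Cost $\rho$ | $x^*$ | $\langle X\rangle$ | Number of cooperators |
|---|---|---|---|
| $0.1$ | $0.4$ | $4/7$ | $8$ of $9$ |
| $0.5$ | $0.6$ | $3/7$ | $1$ of $9$ |

A related paradox for equilibria on asymmetric graphs was noted by Bramoullé [17].

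The case $a=1$ is the unweighted star. For $1/2<\theta<1$ and large $n$, only one of its $n+1$ individuals cooperates in the limit. The weighting by degree in Eq. (9) therefore cannot be dropped.

### C. Personal aspiration levels

Now let individual $i$ have its own aspiration level $A_i$, with target $\theta_i=A_i+\rho/2\in(0,1)$. Let $\nu$ be the distribution of the targets, weighted by mass. Let $\Lambda(p)$ be the integral of the quantile function of $\nu$ over $[0,p]$. We define $X_-$ as the unique solution of

$$X_-=\Lambda(1-X_-).\tag{15}$$

We define $1-X_+$ in the same way from the distribution of $1-\theta_i$. For a common target, $X_-$ and $X_+$ are the two limits in Eq. (14).

**Theorem 3.** *With common $\rho$ and $\beta$ and personal targets in $(0,1)$, every network satisfies*

$$X_--\frac1\beta\le\langle X\rangle\le X_++\frac1\beta.\tag{16}$$

*Conversely, let $\nu$ be any finitely supported distribution on $(0,1)\setminus\{1/2\}$, and let $\varepsilon>0$. There is a network with target distribution $\nu$ on which $|\langle X\rangle-X_-|<\varepsilon$ for all sufficiently large $\beta$. The same holds for $X_+$.*

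The derivation is in Appendix C.

## VII. Comparison with SSUS

Under SSUS we have $g>f$ and $(\ln(f/g))'=-\beta(g-f)<0$. So $F$ is again strictly decreasing, and Eq. (6) defines a unique $x^*$.

Theorem 1 nevertheless fails for this rule. Take the triangle with $A=0.4$ and $\rho=0.7$, and let $\beta\to\infty$. In the limit, cooperators always switch, while a defector switches only if both neighbors defect. The stationary distribution becomes uniform on the four states with at most one cooperator, so $\langle X\rangle\to1/4$. On the other hand, $F(y)$ tends to $1/2$ for $y<0.4$ and to $0$ for $y>0.4$. Hence $x^*\to0.4$, and Eq. (9) would require a limit of at least $2/7$.

A weaker statement survives on networks of large degree. Let $\kappa=\sum_{i,j}m_ip_{ij}^2$, which equals $1/d$ on an unweighted $d$-regular graph.

**Theorem 4.** *Fix $A$, $\rho$ and $\beta$. There is a function $\epsilon(\kappa)$, tending to $0$ as $\kappa\to0$, such that under SSUS every network satisfies*

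$$(\langle X\rangle-x^*)^2\le\langle X\rangle^2-\langle Y\rangle+\epsilon(\kappa)\le\frac\lambda4+\epsilon(\kappa).\tag{17}$$

The derivation is in Appendix D. At any fixed intensity, SSUS thus produces no positive covariance between neighbors in the limit of large degree. If also $\lambda\to0$, its stationary abundance tends to the well-mixed value.

## VIII. Summary and Discussion

Under SDUC with a common aspiration level, the equilibrium of a single differential equation constrains the stationary state on all undirected networks. It is an upper bound on the cooperation that cooperators receive and a lower bound on what defectors receive. No assumption on the population size, the degrees or the selection intensity is needed. Under strong selection, and for targets in $(0,1)$ other than $1/2$, weighted networks fill the whole region that these bounds allow.

The results separate two properties that occur together under weak selection: the absence of assortment and the irrelevance of structure. The first holds for SDUC at every intensity. The second holds approximately when $\lambda$ is small, but it can fail so far that the majority strategy and the effect of the cost are both reversed. When a network does raise cooperation under SDUC, it does so with cooperators placed disproportionately next to defectors.

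The upper and lower bounds apply to all unweighted graphs, but our extremal networks use unequal weights and degrees. We have not determined the exact range for unweighted or regular graphs, or at a prescribed finite intensity. Our proofs also do not cover directed networks or personal costs.

## Appendix A: Derivation of Eq. (7)

Let $J_i=(1-s_i)f(y_i)-s_ig(y_i)$ be the drift of $s_i$. When $s_i$ changes by $\pm1$, $Y$ changes by $\pm2m_iy_i$, because $m_ip_{ij}=m_jp_{ji}$ and $p_{ii}=0$. Stationarity of $s_i$ and of $Y$ gives

$$\langle J_i\rangle=0,\qquad\sum_im_i\langle y_iJ_i\rangle=0.\tag{A1}$$

Hence $\sum_im_i\langle\ell(y_i)J_i\rangle=0$ for every affine function $\ell$.

Write $f^*=f(x^*)$, $g^*=g(x^*)$ and $r=f^*+g^*$. By Eq. (6), $f^*=rx^*$ and $g^*=r(1-x^*)$. The two arguments of $\sigma$ in Eq. (4) sum to $-\beta\rho\le0$, so $r\le1$. Define

$$k=\frac1{x^*}+\beta(2-r)>\beta,\qquad\alpha=\frac1{1+k(1-x^*)}.$$

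With $v=y-x^*$, consider the two functions

$$\phi(y)=\frac{\alpha y}{f(y)},\qquad\psi(y)=\frac{v+\alpha(1-y)}{g(y)}=\frac{\alpha(1-x^*)(1+kv)}{g(y)}.$$

Both equal $\alpha/r$ at $x^*$. Since $f'/f=-\beta(1-f)$ and $g'/g=\beta(1-g)$, their logarithmic derivatives at $x^*$ are

$$\frac1{x^*}+\beta(1-f^*)\qquad\text{and}\qquad k-\beta(1-g^*).$$

These are equal by the choice of $k$. Let $\ell$ be the common tangent line at $x^*$. We claim that

$$\psi(y)\le\ell(y)\le\phi(y),\qquad 0\le y\le1.\tag{A2}$$

The function $\phi(y)=\alpha y+\alpha ye^{\beta(y-A)}$ is strictly convex on $[0,1]$. This gives the right inequality, which is strict for $y\neq x^*$.

For the left inequality, note that $1/g(y)=1+e^{-\beta(y-\rho-A)}$. So $\psi$ is an affine function plus a positive multiple of $(1+kv)e^{-\beta v}$. Using $(1+t)e^{-t}\le1$, $ve^{-\beta v}\le v$ and $k>\beta$, we get

$$(1+kv)e^{-\beta v}=(1+\beta v)e^{-\beta v}+(k-\beta)ve^{-\beta v}\le1+(k-\beta)v.$$

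The right side is the tangent of the left side at $v=0$. This proves Eq. (A2).

For every individual in every state, it follows that

$$s_i(y_i-x^*)+\alpha(s_i-y_i)+\ell(y_i)J_i\le0.\tag{A3}$$

Indeed, the left side is $f(y_i)[\ell(y_i)-\phi(y_i)]$ if $s_i=0$, and $g(y_i)[\psi(y_i)-\ell(y_i)]$ if $s_i=1$. The inequality is strict when everyone defects, and that state has positive stationary probability.

Multiply Eq. (A3) by $m_i$, sum over $i$ and take the stationary mean. The second term vanishes by Eq. (3) and the third by Eq. (A1). What remains is $\langle Y\rangle<x^*\langle X\rangle$, that is, $y_C<x^*$.

The label symmetry replaces $y_C$ by $1-y_D$ and $x^*$ by $1-x^*$. Applying the same inequality to the target $1-\theta$ gives $y_D>x^*$. ∎

## Appendix B: Derivation of Eq. (13)

Let $f$ and $g$ be the rates of the members, and put $q=f(\theta)=g(\theta)=\sigma(-\beta\rho/2)$. From $\frac12\min\{1,e^t\}\le\sigma(t)\le\min\{1,e^t\}$, we have

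$$g(y)\le2qe^{\beta(y-\theta)},\qquad\frac q2\min\{1,e^{\beta(\theta-y)}\}\le f(y)\le2qe^{\beta(\theta-y)}.\tag{B1}$$

Describe a state by $(h,j)$, where $h\in\{0,1\}$ is the strategy of the hub and $j$ is the number of cooperating members. Let $\mu(h,j)$ be its stationary probability. For $0\le j<n$, put

$$y_{h,j}=ah+(1-a)\frac{j}{n-1}.$$

The transition $(h,j)\to(h,j+1)$ has rate $(n-j)f(y_{h,j})$, and its reverse has rate $(j+1)g(y_{h,j})$. Since $\tau\ge\theta$, the hub switches to $C$ at a rate of at least $f(j/n)$ and to $D$ at a rate of at most $g(j/n)$. We use the fact that the stationary flows into and out of any set of states are equal. Constants in $O(\cdot)$ depend only on $n$.

*States with a cooperating hub.* Let $H_j$ be the stationary flow from $(1,j)$ to $(0,j)$. Put $U_0=q$ and $U_j=\mu(1,j)g(y_{1,j-1})$ for $1\le j\le n$. Since $y_{1,j-1}\ge a>\theta$, we have

$$\mu(1,j)\le U_j/q,\qquad 0\le j\le n.\tag{B2}$$

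Because $a\ge1/n$, we also have $j/n\le y_{1,j-1}$. Thus $H_j\le U_j$ for $j\ge1$. The same holds for $j=0$, since $g(0)\le q$. Combining this with Eqs. (B1) and (B2) gives

$$H_j\le U_j\min\{1,2e^{\beta(j/n-\theta)}\}.\tag{B3}$$

For $j<n$, the flow into the set $\{(1,l):l\le j\}$ is at least $U_{j+1}$. The flow out of it is $\mu(1,j)(n-j)f(y_{1,j})+\sum_{l\le j}H_l$. Using $y_{1,j}-\theta\ge1/n$, we get

$$U_{j+1}\le2ne^{-\beta/n}U_j+\sum_{l\le j}H_l.\tag{B4}$$

Starting from $U_0=q$ and applying Eqs. (B3) and (B4) alternately, we obtain by induction

$$U_j=O\big(qe^{-\beta j/n}+qe^{-\beta\theta}\big),\qquad H_j=O\big(qe^{-\beta\theta}\big).$$

By Eq. (B2), $\mu(1,j)\to0$ for every $j\ge1$. Moreover, the total flow $\Phi=\sum_jH_j$ is $O(qe^{-\beta\theta})$.

*States with a defecting hub.* The total flow from $h=0$ to $h=1$ also equals $\Phi$. Hence $\mu(0,j)f(j/n)\le\Phi$, and Eq. (B1) gives

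$$\mu(0,j)=O\big(e^{-\beta\theta}+e^{\beta(j/n-2\theta)}\big).$$

This tends to zero for $j<2\theta n$. In case (i), that covers every $j$.

In case (ii), consider $j<n$ with $j+1\ge2\theta n$. The hypothesis gives $y_{0,j}\ge\theta$, so $f(y_{0,j})\le q\le g(y_{0,j})$. Balancing the flows of the set $\{(0,l):l>j\}$ yields

$$q\,\mu(0,j+1)\le nq\,\mu(0,j)+\Phi.$$

By induction, the remaining probabilities $\mu(0,j)$ also tend to zero. Therefore $\mu(1,0)\to1$. ∎

## Appendix C: Derivation of Eq. (16) and of its sharpness

Put $t_i=(2s_i-1)(y_i-\theta_i)$. Individual $i$ switches at rate $\sigma[\beta(t_i-\rho/2)]$. The derivation of Eq. (A1) remains valid with personal rates. It gives $\sum_im_i\langle(y_i-\theta_i)J_i\rangle=0$, that is,

$$\sum_im_i\big\langle t_i\,\sigma[\beta(t_i-\rho/2)]\big\rangle=0.$$

Again let $q=\sigma(-\beta\rho/2)$. If $t_i\ge0$, the quantity being averaged is at least $qt_i$. If $t_i<0$, its modulus is at most $2q|t_i|e^{-\beta|t_i|}\le2q/(e\beta)$. Hence

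$$\langle R\rangle\le\frac{2}{e\beta}<\frac1\beta,\qquad\text{where } R=\sum_im_i\max\{t_i,0\}.\tag{C1}$$

In any state, the defectors have mass $1-X$, so $\sum_im_i(1-s_i)\theta_i\ge\Lambda(1-X)$. Also, $\sum_im_i(1-s_i)y_i=X-Y\le X$. Subtracting gives

$$\Lambda(1-X)-X\le R.$$

As a function of $X$, the left side decreases with slope at most $-1$ and vanishes at $X_-$. Thus $X\ge X_--R$ in every state. Equation (C1) gives the lower bound in Eq. (16), and the label symmetry gives the upper bound.

For the converse, split $\nu=\nu_0+\nu_1$, where $\nu_0$ is the lowest part of mass $1-X_-$ and $\nu_1$ is the highest part of mass $X_-$. An atom may be shared between them. By Eq. (15), $\sum_\theta\theta\,\nu_0(\theta)=X_-$.

For each atom $\theta$ of $\nu_0$, choose $a_\theta$ slightly above $\theta$. For each atom $\tau$ of $\nu_1$, take a hub network that satisfies the lemma, with parameter $a_\theta$, member target $\theta$ and hub target $\tau\ge\theta$. Scale its weights so that the hub has degree

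$$b_{\theta\tau}=\theta\,\nu_0(\theta)\,\nu_1(\tau)/X_-.$$

Its members then have total degree $b_{\theta\tau}/a_\theta$.

Over all these components, the hubs with target $\tau$ have total degree $\nu_1(\tau)$. The members with target $\theta$ have total degree $(\theta/a_\theta)\nu_0(\theta)$. For each $\theta$, add an isolated pair with that target and total degree $(1-\theta/a_\theta)\nu_0(\theta)$. The degrees now sum to $1$, and the target distribution is exactly $\nu$.

By the lemma, the hub networks contribute $X_-$ to $\langle X\rangle$ as $\beta\to\infty$. The pairs have arbitrarily small mass when each $a_\theta$ is close to $\theta$. The statement for $X_+$ follows from the label symmetry. ∎

## Appendix D: Derivation of Eq. (17)

The second inequality follows from Eq. (10), which holds for any rule. For the first, let $V(u)=(u-x^*,P(u-x^*))$. Then

$$\langle V(s)\rangle=\langle Y\rangle-\langle X\rangle^2+(\langle X\rangle-x^*)^2,$$

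so we must show that $\langle V(s)\rangle\le\epsilon(\kappa)$. We combine a finite-time mean-field approximation, of the kind studied in Ref. [10], with Hopfield's Lyapunov function [18]. All constants below depend only on $A$, $\rho$ and $\beta$.

Fix an initial state $s(0)$. Let $x(t)\in[0,1]^N$ solve

$$\dot x_i=[f(\eta_i)+g(\eta_i)]\,[F(\eta_i)-x_i],\qquad\eta=Px,\qquad x(0)=s(0).$$

Let $\tilde s_i(t)$ be independent two-state chains with rates $f(\eta_i(t))$ and $g(\eta_i(t))$, started from $s(0)$. Then $\mathbb E\tilde s_i=x_i$. Since $p_{ii}=0$, we also have $\mathbb EV(\tilde s)=V(x)$.

Couple $s$ and $\tilde s$ so that equal coordinates switch together at the smaller of their two rates. Let $\Delta(t)=\sum_im_i\Pr(s_i\ne\tilde s_i)$. Both rate functions are $\beta$-Lipschitz, and $(P\tilde s)_i$ has mean $\eta_i$ and variance at most $\sum_jp_{ij}^2$. Hence

$$\dot\Delta\le\beta\sum_im_i\,\mathbb E|y_i-\eta_i|\le\beta(\Delta+\sqrt\kappa).$$

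It follows that $\Delta(t)\le\sqrt\kappa\,e^{\beta t}$. Since $|V(s)-V(\tilde s)|\le2\sum_im_i|s_i-\tilde s_i|$,

$$\mathbb EV(s(t))\le V(x(t))+2\sqrt\kappa\,e^{\beta t}.\tag{D1}$$

Write $\|u\|^2=(u,u)$. Because $F$ decreases and fixes $x^*$,

$$V(x)=(x-F(\eta),\eta-x^*)+(F(\eta)-x^*,\eta-x^*)\le\|x-F(\eta)\|.\tag{D2}$$

Extend $F$ linearly outside $[0,1]$ to a decreasing Lipschitz bijection of $\mathbb R$, and set

$$\Psi(x)=\tfrac12(x,Px)-\sum_im_i\int_0^{x_i}F^{-1}(u)\,du.$$

This function is bounded on $[0,1]^N$, uniformly over networks. Along the solution,

$$\dot\Psi=\sum_im_i[f(\eta_i)+g(\eta_i)]\,[\eta_i-F^{-1}(x_i)]\,[F(\eta_i)-x_i]\le-c\,\|x-F(\eta)\|^2,$$

where $c>0$ is the minimum of $f+g$ on $[0,1]$ divided by the Lipschitz constant of $F$. By the Cauchy–Schwarz inequality, the average of $\|x-F(\eta)\|$ over $[0,T]$ is at most $K/\sqrt T$ for a constant $K$.

Now average Eqs. (D1) and (D2) over $t\in[0,T]$ and over a stationary initial state. This gives

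$$\langle V(s)\rangle\le\frac K{\sqrt T}+2\sqrt\kappa\,e^{\beta T}.$$

Let $\epsilon(\kappa)$ be the infimum of the right side over $T>0$. The choice $T=\ln(1/\kappa)/(4\beta)$ shows that $\epsilon(\kappa)\to0$ as $\kappa\to0$. ∎
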